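# Limits of Diffusion Sampling with Short Correctors: Iterations and Score Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Cai and Chen [GCC24] sample smooth distributions in total variation with $\widetilde O(d^{5/12})$ score evaluations, by pairing a randomized midpoint predictor with a very short Langevin corrector. Their guarantee asks for score error $\widetilde O(d^{-1/12})$, a requirement they suspected was due only to their proof. We determine the worst-case complexity of their sampler. With score error $\varepsilon_{\rm sc}$ and optimally tuned parameters, it is $d^{3/8}+\varepsilon_{\rm sc}^2\sqrt d$, up to subpolynomial factors. The exponent $5/12$ can therefore be lowered to $3/8$ and no further, and every polynomial gain over $\sqrt d$ requires polynomially small score error.

The second term rests on an oracle lower bound for arbitrary algorithms. A sampler that makes polynomially many queries, all within distance $\sigma\sqrt d$ of its output, needs score error $\widetilde O(\varepsilon\sigma)$ to reach total variation error $\varepsilon$. This holds even for unit Gaussian targets and Lipschitz, uniformly accurate estimates, and it is tight up to logarithms.

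## 1 Introduction

Solvers for the probability flow ODE control Wasserstein error. A standard way to obtain a total variation (TV) guarantee is to interleave them with Langevin *corrector* steps. Chen et al. [CCL+23] proved that this takes $\widetilde O(\sqrt d)$ iterations when the scores are Lipschitz, and that score error $1/\mathrm{polylog}(d)$ is enough.

Gupta, Cai and Chen [GCC24] reduced the count to $\widetilde O(d^{5/12})$ with two changes. They used the randomized midpoint method [SL19] as the predictor, and they ran each corrector only for time $d^{-1/18}$. Their work leaves two questions. The predictor alone needs only $d^{1/3}$ steps, so could the whole sampler reach $d^{1/3}$? And can the new requirement $\varepsilon_{\rm sc}\le d^{-1/12}$ be removed by a better analysis, as their Section 4 suggests?

Our first result answers both questions negatively. In the informal statements, the Lipschitz constant $L\ge2$ is fixed.

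**Theorem 1.1 (Informal, see Theorems B.1 and C.3).** *Fix a TV error $\varepsilon<1/2$, and let $0\le\varepsilon_{\rm sc}\le c/\log d$. With the best step sizes and corrector length, the worst-case iteration complexity of the sequential sampler of [GCC24] is*
$$\bigl(d^{3/8}+\varepsilon_{\rm sc}^2\sqrt d\bigr)\,d^{\pm o(1)}.$$
*The $d^{3/8-o(1)}$ lower bound already holds for strongly log-concave product distributions with exact scores.*

Up to $d^{o(1)}$ factors, the theorem gives the following trade-off.

| Iterations | Tolerance proved earlier | True tolerance |
|---|---|---|
| $d^{1/2}$ | $1$ [CCL+23] | $1$ |
| $d^{5/12}$ | $d^{-1/12}$ [GCC24] | $d^{-1/24}$ |
| $d^{3/8}$ | none | $d^{-1/16}$ |
| $d^{3/8-\Omega(1)}$ | none | fails with exact scores |

One might hope to restore robustness with a Metropolis filter, a Jacobian correction, or averaging over nearby points. Our second result rules out all such local repairs. Call a run of a sampler *$\sigma$-local* if every point at which it queries a score lies within distance $\sigma\sqrt d$ of its output. On a unit Gaussian with bounded mean, the probability flow moves points by $O(1)$. A sampler that follows the flow and adds noise of total variance $\sigma^2\ge 1/d$ per coordinate is then $O(\sigma)$-local.

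**Theorem 1.2 (Informal, see Theorem A.1).** *Any $\sigma$-local algorithm that samples $\mathcal N(\mu,I_d)$, $\|\mu\|=O(1)$, to TV error $\varepsilon$ with $N$ queries requires*
$$\varepsilon_{\rm sc}\lesssim\varepsilon\sigma\log^2\frac{Nd}{\varepsilon\sigma}.$$
*This holds even if the estimates are $2$-Lipschitz and $\varepsilon_{\rm sc}$-accurate at every point.*

The algorithm may be adaptive, randomized, parallel and computationally unbounded. If $\sigma=d^{-\Omega(1)}$, then tolerating error $1/\mathrm{polylog}(d)$ takes $\exp(d^{\Omega(1)})$ queries. The sampler of [GCC24] attains the bound up to logarithms, so it is as robust as any equally local algorithm.

Finally, changing the predictor or the schedule does not remove the dependence on dimension.

**Theorem 1.3 (Informal, see Theorem B.7).** *A sampler that combines ODE predictors of any order with underdamped Langevin Monte Carlo correctors, on any schedule, needs $\varepsilon_{\rm sc}^4\,d^{1/2-o(1)}$ score evaluations.*

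Thus the $\sqrt d$ bound of [CCL+23] is optimal for that framework at the score accuracy assumed there.

### 1.1 Related work

**Other algorithms.** Jiao and Li [JL24] reach $\widetilde O(d^{1/3})$ iterations with a different randomized midpoint sampler, whose score error term has no polynomial dimension factor. It uses a graded time grid and injects noise of order one. Theorem 1.1 shows that no tuning of the sampler of [GCC24] matches either property.

**Lower bounds for specific schemes.** The closest work to Theorem 1.1 is by Chen, Chewi, Lu and Zhang [CCLZ26]. They prove $d^{1/3}$ Wasserstein lower bounds for randomized midpoint Langevin methods on Gaussians, using the fact that all coordinates share one midpoint. They also use oscillatory targets against Heun's method. Both ideas appear below. The larger exponent $3/8$ comes from making the predictor and the corrector fail at nearly the same frequency.

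Li, Di and Gu [LDG24] showed that the probability flow ODE itself can have constant TV error under arbitrarily small score error. Theorem 1.2 gives a sharp rate and applies to every local algorithm.

**Oracle lower bounds.** Xun and Price [XP26] proved that $\widetilde\Omega(\sqrt d)$ queries are necessary for general targets, and Kou and Wang [KW26] proved lower bounds on parallel rounds. Chen et al. [CCC+26] found the optimal trade-off between query count and score error without smoothness. The hard targets in [XP26, CCC+26] are random codebooks, and the polynomial loss of robustness disappears once $\widetilde O(d)$ queries are allowed. Theorem 1.2 restricts where the queries are made. In exchange, it holds for unit Gaussians and for superpolynomially many queries.

## 2 Preliminaries

### 2.1 Probability flow ODE

For a target $q$ on $\mathbb R^d$, let $q_t$ be the law of $e^{-t}x+\sqrt{1-e^{-2t}}\,z$, where $x\sim q$ and $z\sim\mathcal N(0,I)$ are independent. Write $s_t=\nabla\ln q_t$. As $t$ decreases, the probability flow moves with velocity $x+s_t(x)$ and has marginals $q_t$. A sampler sees $q$ only by querying estimates $\widehat s_t(y)$. We denote its output by $X$ and its maximum number of queries by $N$.

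### 2.2 Discretization schemes

A *predictor step* of size $h$ from time $t$ draws a fresh $\alpha\sim\mathrm{Unif}[0,1]$ and sets
$$x_{1/2}=e^{\alpha h}x+(e^{\alpha h}-1)\widehat s_t(x),\qquad x'=e^hx+he^{(1-\alpha)h}\,\widehat s_{t-\alpha h}(x_{1/2}).\tag{1}$$

A *corrector* of length $\tau$ with $n$ steps uses the estimate $\widehat s$ for the current noise level. It draws a fresh $v_0\sim\mathcal N(0,I)$, runs
$$dx_t=v_t\,dt,\qquad dv_t=\bigl(\widehat s(x_{\lfloor t/\eta\rfloor\eta})-\gamma v_t\bigr)dt+\sqrt{2\gamma}\,dB_t,\qquad \eta=\tau/n,\tag{2}$$
and returns $x_\tau$. The friction $\gamma\asymp\sqrt L$ is fixed. We take the condition $\tau\lesssim1/\sqrt L$ of [GCC24] to mean $\tau\le1/(2\sqrt L)$.

Put $a=(1-e^{-\gamma\eta})/\gamma$ and $b=(\eta-a)/\gamma\le\eta^2/2$. One step of (2) is
$$x'=x+b\,\widehat s(x)+\xi,\qquad v'=a\,\widehat s(x)+\xi',\tag{3}$$
where $\xi$ and $\xi'$ are the integral and endpoint of an Ornstein–Uhlenbeck process started at $v$. If $v$ is standard Gaussian, that process is stationary. In each coordinate we then have
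$$\operatorname{Var}\xi=2b,\qquad \operatorname{Cov}(\xi,\xi')=a,\qquad \operatorname{Var}\xi'=1.\tag{4}$$

> **Algorithm 1 (the sequential sampler of [GCC24]).**
> The parameters are $K,h,\delta,\tau,n$, where $K$, $n$, $1/(Lh)$ and $\log_2(h/\delta)$ are positive integers.
> 1. Draw $x\sim\mathcal N(0,I)$ at time $T=K/L+h$.
> 2. Repeat $K$ times: take $1/(Lh)$ predictor steps of size $h$, then run a corrector.
> 3. Take predictor steps of sizes $h/2,h/4,\dots,\delta$, reaching time $\delta$.
> 4. Run one more corrector and output the result.

### 2.3 Assumptions

An instance $(q,\widehat s)$ is *admissible* if $\mathbb E_q\|x\|^2\le2d$ and, for every $t\ge0$,

- $s_t$ and $\widehat s_t$ are $L$-Lipschitz;
- $\mathbb E_{q_t}\|\widehat s_t-s_t\|^2\le\varepsilon_{\rm sc}^2$.

These are the assumptions of [GCC24], with the second moment normalized. Integration by parts gives $\mathbb E_{q_t}\|s_t\|^2\le Ld$. A sampler's parameters may depend on $d,L,\varepsilon,\varepsilon_{\rm sc}$, but not on the instance.

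## 3 Technical overview

This section gives the intuition. The proofs are in the appendix.

### 3.1 Local samplers

Take $q=\mathcal N(\mu,I)$ and $\widehat s_t(y)=-y+e^{-t}m(y)$, where $m=\mu+\mathcal E$ for a small random field $\mathcal E$. If $\mathcal E$ varies slowly at scale $\sigma\sqrt d$, a local sampler should confuse it with part of the mean. The difficulty is that an arbitrary algorithm may extrapolate from the variation it sees, or compensate for it.

We handle all such strategies with one test statistic. We build a scalar field $\Phi$, jointly Gaussian with $(\mu,\mathcal E)$, such that $\operatorname{Cov}(\Phi(x),m(y))$ is almost independent of $x$ when $x$ is near $y$. The local increments of $\Phi$ are then almost independent of everything the sampler observes. Its first query is blind, so $\mathbb E\,\Phi(X)\approx0$. But $\Phi(x)$ contains a negative multiple of $\langle\mu,x\rangle$, so a true sample has $\mathbb E\,\Phi\approx-\varepsilon_{\rm sc}/\sigma$, up to logarithms.

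### 3.2 Predictor and corrector steps

Up to logarithms, we bound the TV error of Algorithm 1 by
$$\frac{\varepsilon_{\rm sc}}{\tau}+\frac{\sqrt d\,h^{3/2}}{\tau}+\frac{\sqrt d\,\tau^2}{n}.\tag{5}$$
The analysis of [GCC24] has $\tau^{3/2}$ in all three places. We gain in the first two terms by using the fresh velocity for smoothing, and in the third by Gaussian integration by parts. Balancing $1/h$ against $n$ gives $\tau=d^{-1/16}$ and $d^{3/8}$ iterations.

Theorem 1.2 forces the first term of (5). For the other two, we multiply each coordinate of the Gaussian density by $1+\lambda\omega^{-2}\sin(\omega x)$, with $\omega\approx1/\tau$. The corrector is too short to repair errors at this frequency. The predictor sees the ripple only in its last $1/(\omega^2h)$ steps. Each midpoint there changes the ripple's amplitude by about $\omega^2h^2$, in all coordinates at once, so the total fluctuation is $\omega h^{3/2}$.

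At a slightly higher frequency, the last corrector erases the ripple and must rebuild it. It does so by an $n$-term Riemann sum, which falls short by about $1/(\omega^2n)$. With $d$ coordinates, any discrepancy well above $d^{-1/2}$ is detectable.

These calculations are only first order in $\lambda$. We transfer them to the actual sampler by showing that its error is a bounded analytic function of $\lambda$.

## 4 Discussion and Future Work

A short corrector saves iterations at a real cost in robustness, and we have determined both effects. The exponent $3/8$ concerns Algorithm 1 with its time grid. It is not a lower bound for all diffusion samplers. Likewise, locality is essential in Theorem 1.2, since one query at the origin estimates the mean of a unit Gaussian.

Our iteration bounds match for fixed $L$ and $\varepsilon$, and their joint dependence on these parameters remains open. The estimates in Theorem 1.2 need not be gradient fields, and it would be interesting to impose that constraint too.

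---

**Roadmap.** Appendix A proves Theorem 1.2. Appendix B proves the lower bound in Theorem 1.1, and then Theorem 1.3. Appendix C proves the matching upper bound, and Appendix D contains two helper lemmas. We write $\|\cdot\|_{L^p}$ for moments of random variables.

## A Local samplers

**Theorem A.1.** *There is an absolute constant $C$ with the following property. Let $d\ge C$, $N\ge1$, $0<\varepsilon\le1/2$ and $0<\sigma\le1$, and suppose $\Lambda:=\log\frac{Nd}{\varepsilon\sigma}\le d^{1/4}$. For every sampler making at most $N$ queries, there are $\mu\in\mathbb R^d$ and a $1$-Lipschitz map $m:\mathbb R^d\to\mathbb R^d$ with*
$$\|\mu\|\le C,\qquad \sup_y\|m(y)-\mu\|\le C\varepsilon\sigma\Lambda^2,\tag{6}$$
*such that, given the estimates $\widehat s_t(y)=-y+e^{-t}m(y)$,*
$$\mathrm{TV}\bigl(X,\mathcal N(\mu,I)\bigr)+\mathbb P(\text{the run is not }\sigma\text{-local})>\varepsilon.$$

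The true score of $\mathcal N(\mu,I)$ at time $t$ is $-y+e^{-t}\mu$, so (6) bounds the score error everywhere.

### A.1 Hard instance

For a large absolute constant $C_0$, set
$$p=\log\frac{e^2}{\varepsilon},\qquad \Delta=C_0\varepsilon\sqrt p,\qquad J=\lceil12\Lambda\rceil,\qquad H=\sum_{j=1}^J\frac1j,$$
$$r=6\sigma\sqrt{Jd},\qquad \ell=\frac{\sigma}{dJ},\qquad \nu=\frac{\varepsilon\ell}{d^2}.$$
Note that $\Delta\le C_0$. We take $d$ large in terms of $C_0$. Lemma D.1 provides coefficients $|\beta_j|\le2$ such that $\psi(s)=\sum_{j=1}^J\beta_je^{-j^2s}$ satisfies
$$|1-\psi(s)|\le e^{-J}\qquad\text{for }0\le s\le1/(eJ).\tag{7}$$

Let $G_1,\dots,G_J$ be independent smooth centered Gaussian fields on $\mathbb R^d$, with covariances $\exp(-j^2\|x-y\|^2/2r^2)$. Independently, let $u\sim\mathcal N(0,I/d)$. Define
$$\mu=\Delta u,\qquad \mathcal E(y)=\frac{\Delta r^2\sqrt H}{d}\sum_jj^{-3/2}\,\nabla G_j(y),$$
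$$\phi(x)=\frac1{\sqrt H}\sum_j\beta_jj^{-1/2}G_j(x),\qquad \Phi(x)=\phi(x)-\langle u,x\rangle.$$
Then $\operatorname{Var}\phi(x)\le4$. Differentiating the covariance kernels shows that $\mathcal E(y)\sim\mathcal N(0,(\Delta Hr/d)^2I)$ and
$$\operatorname{Cov}\bigl(\phi(x),\mathcal E(y)\bigr)=\frac\Delta d\,(x-y)\,\psi\Bigl(\frac{\|x-y\|^2}{2r^2}\Bigr).\tag{8}$$

Exact queries to an analytic field would permit extrapolation, so we discretize the field and add a little noise. Take a box $[-b_0,b_0]^d$, where $b_0\in[7\sqrt d,8\sqrt d]$ is a multiple of $\ell$. At each point $v\in\ell\mathbb Z^d$ of the box, set
$$m(v)=\mu+\mathcal E(v)+\nu z_v,$$
with independent $z_v\sim\mathcal N(0,I)$.

Split each lattice cube into the usual $d!$ simplices, whose vertices are $v_0$ and $v_i=v_{i-1}+\ell\mathbf e_{\pi(i)}$ for a permutation $\pi$. Extend $m$ affinely on each simplex. Outside the box, compose with the projection onto the box. There are $e^{O(d\Lambda)}$ vertices and simplices.

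**Lemma A.2.** *With probability $1-e^{-\Omega(d)}$, the map $m$ is $1$-Lipschitz and (6) holds. Moreover, $\bigl\|\max_v\|m(v)\|\bigr\|_{L^p}\le d$.*

*Proof.* Gaussian tails and a union bound give $\|\mu\|\le2\Delta$ and, at all vertices,
$$\|z_v\|\lesssim\sqrt{d\Lambda},\qquad \|\mathcal E(v)\|\lesssim\frac{\Delta Hr}{d}\sqrt{d\Lambda}\lesssim C_0\varepsilon\sigma\Lambda^2.$$
This proves (6). Integrating the same tails proves the moment bound, since $p\lesssim\Lambda$ and $\Lambda^2\le\sqrt d$.

On each simplex, the terms $\nu z_v$ contribute $O(\nu d\sqrt\Lambda/\ell)=o(1)$ to the Frobenius norm of the Jacobian. The contribution $A$ of $\mathcal E$ has columns $(\mathcal E(v_i)-\mathcal E(v_{i-1}))/\ell$. Let $A_j$ be the same matrix formed from $\nabla G_j$.

The spectral measure of $G_j$ is the law of $\xi\sim\mathcal N(0,j^2r^{-2}I)$. Hence, for unit vectors $w,w'$,
$$\operatorname{Var}\langle w',A_jw\rangle=\mathbb E\,\Bigl|\langle\xi,w'\rangle\sum_iw_{\pi(i)}\frac{e^{\mathrm i\langle\xi,v_i-v_0\rangle}-e^{\mathrm i\langle\xi,v_{i-1}-v_0\rangle}}{\ell}\Bigr|^2.$$
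The $i$th quotient differs from $\mathrm i\xi_{\pi(i)}$ by at most $|\xi_{\pi(i)}|\,\|\xi\|\ell\sqrt d$. The sum therefore has modulus at most $|\langle\xi,w\rangle|+\|\xi\|^2\ell\sqrt d$, and
$$\operatorname{Var}\langle w',A_jw\rangle\lesssim(j/r)^4\bigl(1+\ell^2d^3j^2/r^2\bigr)\lesssim(j/r)^4.$$
Summing over $j$ gives $\operatorname{Var}\langle w',Aw\rangle\lesssim\Delta^2HJ^2/d^2$. Take a union bound over all simplices and over $w,w'$ in a $1/4$-net of the sphere. It gives $\|A\|_{\rm op}\lesssim\Delta J\sqrt{H\Lambda/d}$, which is $o(1)$ because $\Lambda\le d^{1/4}$. ∎

### A.2 Test statistic

Let $y_1$ be the sampler's first query point, or its output if it makes no queries. This point is independent of the instance. Define a truncated output $X'$ as follows.

- If $\|y_1\|>4\sqrt d$, set $X'=0$.
- Otherwise run the sampler. If it is ever about to query or output a point farther than $2\sigma\sqrt d$ from $y_1$, stop and set $X'=y_1$.
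- If that never happens, set $X'=X$.

Then $X'=X$ whenever the run is $\sigma$-local and $\|X\|\le3\sqrt d$.

**Lemma A.3.** *We have $|\mathbb E\,\Phi(X')|\le\varepsilon$ and $\|\Phi(X')\|_{L^p}\lesssim\sqrt p$, with an implied constant independent of $C_0$.*

*Proof.* Fix the sampler's internal randomness, so that $y_1$ is deterministic. If $\|y_1\|>4\sqrt d$, then $\Phi(X')=\phi(0)$ and the claim is immediate. Otherwise $\Phi(y_1)$ is a centered Gaussian of variance at most $20$, and it remains to control $\Phi(X')-\Phi(y_1)$.

Answer each query by revealing $m$ at the $d+1$ vertices of its simplex. At most $2Nd$ distinct vertices are revealed. Each is within $3\sigma\sqrt d$ of $y_1$ and within $5\sigma\sqrt d$ of $X'$. By (8), for fixed $x$ and $v$,
$$\operatorname{Cov}\bigl(\Phi(x),m(v)\bigr)=-\frac\Delta d\,v-\frac\Delta d\,(x-v)\Bigl(1-\psi\Bigl(\frac{\|x-v\|^2}{2r^2}\Bigr)\Bigr).$$
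The first term does not depend on $x$. At the distances above, the argument of $\psi$ is at most $25/(72J)<1/(eJ)$. So (7) gives
$$\bigl\|\operatorname{Cov}\bigl(\Phi(x)-\Phi(y_1),\,m(v)\bigr)\bigr\|\le\frac\Delta d\cdot8\sigma\sqrt d\,e^{-J}\le e^{-J}.\tag{9}$$

The event that a given list of vertices is revealed is determined by the values at those vertices. Conditioning on the transcript is therefore ordinary Gaussian conditioning on that list, and it fixes $X'=x$.

Let $\mathbf m$ be the vector of revealed values, and let $\Sigma$ be its covariance for this fixed list. The independent noises give $\Sigma\succeq\nu^2I$. Let $\mathbf c$ be the covariance of $\mathbf m$ with $\Phi(x)-\Phi(y_1)$. Given the transcript, this increment is Gaussian, with variance at most its unconditional variance, which is at most $20$. By (9), its conditional mean satisfies
$$|\mathbf c^\top\Sigma^{-1}\mathbf m|\le2Nd\,e^{-J}\nu^{-2}\max_v\|m(v)\|\le2\varepsilon d^{-3}\max_v\|m(v)\|.$$
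Here we used $\nu^{-2}\le d^8/(\varepsilon\sigma)^2$ and $e^{-J}\le(\varepsilon\sigma/Nd)^{12}$. By Lemma A.2, the conditional mean has $L^p$ norm at most $\varepsilon$. Both claims follow. ∎

### A.3 End-to-end analysis

*Proof of Theorem A.1.* Let $Y=\mu+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $u$, the $G_j$ and the $z_v$. Then
$$\Phi(Y)=-\Delta+\Xi,\qquad \Xi=\phi(Y)-\langle u,Z\rangle-\Delta(\|u\|^2-1).$$
The point $Y$ is independent of $\phi$, so $\mathbb E\,\Xi=0$. Since $p\le d$ and $\Delta\le\sqrt d$, Gaussian and chi-squared moment bounds give $\|\Xi\|_{L^p}\lesssim\sqrt p$, with an absolute constant.

Suppose the conclusion fails for every $1$-Lipschitz instance satisfying (6). Conditionally on $u$, the $G_j$ and the $z_v$, couple $X$ and $Y$ maximally. The event $F=\{X'\ne Y\}$ requires one of four things: the event in Lemma A.2 fails, $\|Y\|>3\sqrt d$, $X\ne Y$, or the run is not local. Hence
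$$\mathbb P(F)\le\varepsilon+e^{-\Omega(d)}\le3\varepsilon/2\le3/4.$$
By Lemma A.3 and Hölder's inequality,
$$\Delta-\varepsilon\le\mathbb E\bigl[\Phi(X')-\Phi(Y)\bigr]=\mathbb E\bigl[(\Delta+\Phi(X')-\Xi)\mathbf 1_F\bigr]\le\tfrac34\Delta+O(\sqrt p)\,\mathbb P(F)^{1-1/p}.$$
Since $\varepsilon^{-1/p}\le e$, this gives $\Delta\le C_1\varepsilon\sqrt p$ for an absolute constant $C_1$. Choosing $C_0>C_1$ yields a contradiction. ∎

## B Iteration lower bounds

In this appendix, implied constants may depend on $L,\gamma,\varepsilon$, and $d\to\infty$. Arguments by contradiction are understood to pass to a subsequence.

**Theorem B.1.** *Fix $L\ge2$ and $\varepsilon\in(0,1/2)$. For each $d$, let $\varepsilon_{\rm sc}\in[0,1]$, and choose parameters with $K=d^{o(1)}$ such that Algorithm 1 has TV error at most $\varepsilon$ on every admissible instance. Then*
$$N\ge d^{-o(1)}\bigl(d^{3/8}+\varepsilon_{\rm sc}^2\sqrt d\bigr).$$

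The choice in [GCC24] is $K=\Theta(\log d)$. In Sections B.1–B.5 we assume the hypotheses of the theorem and, without loss of generality, that $N\le d$.

### B.1 Standard Gaussian target

Write $\widehat s_t(y)=-y+g_t(y)$, so that $g=0$ gives the exact scores of $\mathcal N(0,I)$. In each coordinate, step (3) acts on $z=(x,v)^\top$ by
$$z'=Mz+(I-M)\mathbf e_1\,g(x)+\text{noise},\qquad M=\begin{pmatrix}1-b&a\\-a&e^{-\gamma\eta}\end{pmatrix}.$$
Let $c_k=(M^k)_{11}$. A corrector multiplies its input by $c_n$. It gives weight $c_{k-1}-c_k$ to the value of $g$ queried $k$ steps before the end.

**Lemma B.2.** *We have $0\le c_{k-1}-c_k\le\tau^2/n$ for $k\le n$, and $\tau^2\lesssim1-c_n\le\tau^2/2\le1/16$. Suppose $g=0$ and the input is a centered Gaussian of variance $V$. Let $x_k$ be the position after $k$ steps, and let $U=\min(V,1)$. Then, for all real $\rho$,*
$$\operatorname{Var}x_k=1+c_k^2(V-1)+\sum_{i=1}^k(c_{i-1}-c_i)^2,\tag{10}$$
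$$\operatorname{Var}(x_n-\rho x_{n-k})\ge U(1-2\rho c_k+\rho^2).\tag{11}$$

*Proof.* The number $c_k$ is the position at time $k\eta$ of the noiseless system (2), with force $-x$, started at $(1,0)$. While the position stays in $[1/2,1]$, the velocity satisfies $\frac12te^{-\gamma\tau}\le-v_t\le t$. The position therefore stays in $[1-\tau^2/2,1]$, and the first claims follow.

Let $\Sigma$ be the noise covariance of one step. Applying (3) and (4) to $z\sim\mathcal N(0,I_2)$ gives
$$MM^\top+\Sigma=I+(b,a)^\top(b,a),\qquad (b,a)^\top=(I-M)\mathbf e_1.$$
Iterating this identity proves (10). It also shows by induction that $\operatorname{Cov}(z_j)\succeq UI$ for every $j$.

Write $x_n=\langle\mathbf p,z_{n-k}\rangle+\chi$, where $\mathbf p$ is the first row of $M^k$ and $\chi$ is independent of $z_{n-k}$. By (10) with $V=1$, we have $\|\mathbf p\|^2+\operatorname{Var}\chi\ge1$. The left side of (11) is at least $U(\|\mathbf p-\rho\mathbf e_1\|^2+\operatorname{Var}\chi)$, which proves (11). ∎

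Setting $V=0$ in (10) gives the variance $Q_k$ of the noise added in $k$ steps. It satisfies $Q_k\le\frac{17}{16}\tau^2<\frac17$ and $Q_n\gtrsim\tau^2$.

In terms of $g$, the predictor step (1) reads
$$x_{1/2}=x+(e^{\alpha h}-1)g_t(x),\qquad x'=f(\alpha)x+he^{(1-\alpha)h}\bigl[g_{t-\alpha h}(x_{1/2})-(e^{\alpha h}-1)g_t(x)\bigr],$$
where $f(\alpha)=e^h-he^{(1-\alpha)h}$. We have $\mathbb Ef=1$ and $f'\in[h^2,2h^2]$, so $|f-1|\le h^2$.

Let $\boldsymbol\alpha$ be the list of all midpoints. When $g=0$, the output given $\boldsymbol\alpha$ is $\mathcal N(0,V_{\rm out}(\boldsymbol\alpha)I)$.

**Lemma B.3.** *Let $\zeta=d^{-1/2}\log d$. Then $\mathbb P(|V_{\rm out}-1|\le\zeta)\ge1-\varepsilon-o(1)$. Moreover, $h\le d^{-1/5}$ for large $d$.*

*Proof.* The test $\bigl|\|X\|^2/d-1\bigr|\le\zeta/3$ accepts $\mathcal N(0,I)$ with probability $1-o(1)$. It accepts with probability $o(1)$ when $|V_{\rm out}-1|>\zeta$. This proves the first claim.

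Now fix all midpoints except the midpoint $\alpha$ of the last step of size $h$. Then $V_{\rm out}=Pf(\alpha)^2+Q$, where $Q\le3/7$ is the noise from the last two correctors. If $V_{\rm out}\ge1-\zeta$ for some $\alpha$, then $P\gtrsim1$, and so $\partial_\alpha V_{\rm out}\gtrsim h^2$ throughout $[0,1]$. Thus $\mathbb P(|V_{\rm out}-1|\le\zeta)\lesssim\zeta/h^2$, which forces $h^2\lesssim\zeta$. ∎

It follows that every product of factors $f$ is $1+O(Kh)=1+o(1)$. List the queries as $(t_j,y_j)$, and put $y_{N+1}=X$. Let bars denote the run with $g=0$ and the same randomness. Unrolling the steps gives
$$y_i=\bar y_i+\sum_{j<i}w_{ij}\,g_{t_j}(y_j),\qquad \sum_j|w_{ij}|\le W,\qquad 1\le W=O(K).\tag{12}$$
The scalars $w_{ij}$ depend only on $\boldsymbol\alpha$. The bound holds because a predictor step of size $h'$ contributes weight $O(h')$, and a corrector contributes $O(\tau^2)$. We abbreviate $w_j=w_{N+1,j}$.

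Given $\boldsymbol\alpha$, each $\bar y_i-\bar y_1$ is a centered isotropic Gaussian with coordinate variance $O(K^2(\tau+h)^2)$. Consequently, if $\sup\|g_t(y)\|=O(1)$, then with probability $1-Ne^{-\Omega(d)}$ the run is $\sigma$-local for
$$\sigma=O\bigl(K(\tau+h+d^{-1/2})\bigr).\tag{13}$$

### B.2 Oscillatory targets

For $\omega\ge1$ and $|\lambda|\le1/4$, let $q^\lambda$ have independent coordinates with density $\varphi(x)(1+\lambda\omega^{-2}\sin\omega x)$, where $\varphi$ is the standard normal density. Its exact scores are given coordinatewise by
$$g_t(y)=\frac{\lambda\omega^{-1}A_te^{-t}\cos(\omega e^{-t}y)}{1+\lambda\omega^{-2}A_t\sin(\omega e^{-t}y)},\qquad A_t=e^{-\omega^2(1-e^{-2t})/2}.\tag{14}$$
We have $|g_t'|\le\frac13+\frac19<\frac12$, and the second moment is $d$. So $q^\lambda$ is admissible and strongly log-concave.

Given $\boldsymbol\alpha$, the output coordinates are i.i.d. In Sections B.2–B.4 we work with one coordinate, and expectations and variances are conditional on $\boldsymbol\alpha$. The error in the mean of $\sin\omega x$ is
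$$F(\lambda)=\mathbb E\sin(\omega X)-\lambda\,\frac{1-e^{-2\omega^2}}{2\omega^2}.$$
By (12) and (14), its derivative $D(\boldsymbol\alpha)=F'(0)$ is
$$D=\sum_jw_jA_{t_j}e^{-t_j}\,\Gamma_j-\frac{1-e^{-2\omega^2}}{2\omega^2},\tag{15}$$
where
$$\Gamma_j=\mathbb E\bigl[\cos(\omega\bar X)\cos(\omega e^{-t_j}\bar y_j)\bigr]=\frac12\sum_\pm\exp\Bigl(-\frac{\omega^2}2\operatorname{Var}(\bar X\pm e^{-t_j}\bar y_j)\Bigr).\tag{16}$$

**Lemma B.4.** *For any $\omega=\omega(d)\ge1$ and fixed $\kappa>0$, we have $\mathbb P_{\boldsymbol\alpha}(|D|\ge d^{-1/2+\kappa})\le\varepsilon+o(1)$.*

*Proof.* Let $\lambda$ be complex with $|\lambda|\le\lambda_0:=1/(4W)$. If $|\operatorname{Im}y|\le1/\omega$, the sine and cosine in (14) have modulus below $2$, so $|g_t(y)|\le4|\lambda|/\omega$. By induction in (12), every $y_i$ is analytic in $\lambda$ and satisfies $|\operatorname{Im}y_i|\le1/\omega$. Hence $F$ is analytic and bounded by $3$ on this disc. This also justifies the differentiation in (15).

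Put $\lambda=\lambda_0d^{-\kappa/3}\theta$, with $\theta$ uniform on $[-1,1]$, and let $k=\lceil3/\kappa\rceil$. By Cauchy's estimates, $F(\lambda)$ is within $6/d$ of its degree-$k$ Taylor polynomial $P(\theta)$. Also $P'(0)=\lambda_0d^{-\kappa/3}D$.

For a real polynomial of degree at most $k$ and a measurable set $S\subseteq[-1,1]$, the Markov and Remez inequalities [BE95] give
$$|P'(0)|\le k^2\sup_{[-1,1]}|P|\le k^2(8/|S|)^k\sup_S|P|.$$
So $|P(\theta)|\ge d^{-\kappa/4}|P'(0)|$ with probability $1-o(1)$, uniformly in $\boldsymbol\alpha$. Recall that $\lambda_0=d^{-o(1)}$. By Fubini's theorem, some deterministic real $\lambda$ therefore satisfies
$$\mathbb P_{\boldsymbol\alpha}\bigl(|F(\lambda)|\ge d^{-1/2+\kappa/3}\bigr)\ge\mathbb P_{\boldsymbol\alpha}\bigl(|D|\ge d^{-1/2+\kappa}\bigr)-o(1).$$
The average of $\sin\omega x_i$ over the $d$ coordinates has variance at most $1/d$, both under $q^\lambda$ and for the output given $\boldsymbol\alpha$. By Chebyshev's inequality, the left side is at most $\mathrm{TV}(X,q^\lambda)+o(1)\le\varepsilon+o(1)$. ∎

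### B.3 Corrector step

**Lemma B.5.** $n\ge\tau^2d^{1/2-o(1)}$.

*Proof.* Suppose $n\le\tau^2d^{1/2-\kappa}$ for a fixed $\kappa>0$, and take $\omega=(\log d)/\tau$. Consider any $\boldsymbol\alpha$ with $|V_{\rm out}-1|\le\zeta$. Let $V$ be the variance entering the last corrector when $g=0$.

We have $\sum_i(c_{i-1}-c_i)^2\le\tau^4/(2n)\le1/(128n)$ and $\zeta=o(1/n)$. So (10) gives
$$U=\min(V,1)\ge1-2\zeta-\frac1{64n}\ge\frac{2n+1}{2n+2}.$$

For a query before the last corrector, both variances in (16) are at least $Q_n\gtrsim\tau^2$. For a query in the last corrector, the variance with the plus sign is at least $U$, by (11). All these terms together contribute at most $e^{-\Omega(\log^2d)}$ to (15).

The remaining terms have time $\delta$ and nonnegative weights $c_{k-1}-c_k$. Put $\rho=e^{-\delta}$ and $u_k=\omega^2U(1-\rho c_k)$. By (11) and $A_\delta\le e^{-\omega^2U(1-\rho^2)/2}$, they sum to at most
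$$\frac12\sum_{k=1}^n\rho(c_{k-1}-c_k)e^{-u_k}=\frac1{2\omega^2U}\sum_{k=1}^n(u_k-u_{k-1})e^{-u_k}.$$
Let $r_k=e^{-u_k/2}\le1$. Using $\ln x\le x-1$ and then Cauchy–Schwarz,
$$\sum_k(u_k-u_{k-1})e^{-u_k}\le\sum_k2r_k(r_{k-1}-r_k)=r_0^2-\Bigl[r_n^2+\sum_k(r_{k-1}-r_k)^2\Bigr]\le\frac n{n+1}.$$
Substituting into (15),
$$D\le-\frac1{2\omega^2(2n+1)}+e^{-\Omega(\log^2d)}\le-d^{-1/2+\kappa/2}.$$
By Lemma B.3, this holds with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon<1/2$, it contradicts Lemma B.4. ∎

### B.4 Predictor step

**Lemma B.6.** $N\ge d^{3/8-o(1)}$.

*Proof.* Suppose $N\le d^{3/8-\kappa}$ for a fixed $\kappa>0$. Then $h\gtrsim d^{-3/8+\kappa}$, and Lemma B.5 gives $\tau\le d^{-1/16}$.

Take $\omega=d^{1/16}$, and consider the last $R=\lfloor1/(\omega^2h)\rfloor$ steps of size $h$. Since $h\le d^{-1/5}$, we have $R\to\infty$. These steps occur at times at most $2\omega^{-2}$, and exactly two correctors follow them.

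Fix one of these steps. Let $\alpha$ be its midpoint, and let $*$ be the index of its second query. We differentiate (15) in $\alpha$, using the first expression in (16). There are four contributions.

1. The weights change through $f(\alpha)$ and through the two weights of this step. We have $\sum_j|\partial_\alpha w_j|\lesssim Kh^2$, so this contributes $O(Kh^2)$.
2. The variables $\bar X$ and $\bar y_j$ change through $f(\alpha)$. Their derivatives have $L^2$ norm $O(Kh^2)$, so this contributes $O(K^2\omega h^2)$.
3. We have $\partial_\alpha t_*=-h$ and $w_*\asymp h$. The two occurrences of $e^{-t_*}$ therefore contribute $O(K\omega h^2)$.
4. The factor $A_{t_*}$ contributes $h\omega^2w_*e^{-3t_*}A_{t_*}\Gamma_*$.

To estimate the last contribution, note that $A_{t_*}\ge e^{-2}$. Also,
$$\bar X=\bigl(1+O(\omega^{-2})\bigr)\bar y_*+\chi,$$
where $\chi$ is independent noise of variance $O(\tau^2)=O(\omega^{-2})$. Hence $\operatorname{Var}(\bar X-e^{-t_*}\bar y_*)=O(\omega^{-2})$, and (16) gives $\Gamma_*\gtrsim1$. Since $K^2=o(\omega)$, the last contribution dominates:
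$$\partial_\alpha D\gtrsim\omega^2h^2\qquad\text{for every }\boldsymbol\alpha.$$

Condition on the other midpoints, and apply Lemma D.2 to these $R$ steps. We get
$$\mathbb P_{\boldsymbol\alpha}\bigl(|D|\le d^{-1/2+\kappa}\bigr)\lesssim\frac{d^{-1/2+\kappa}}{\omega h^{3/2}}+\frac1{\sqrt R}\lesssim d^{-\kappa/2}+\frac1{\sqrt R}=o(1).$$
This contradicts Lemma B.4. ∎

### B.5 End-to-end analysis

*Proof of Theorem B.1.* If $\varepsilon_{\rm sc}\le d^{-1/16}$, Lemma B.6 suffices. Otherwise, by Lemmas B.5 and B.6, it is enough to show that $\tau\ge\varepsilon_{\rm sc}d^{-o(1)}$.

Suppose $\tau\le\varepsilon_{\rm sc}d^{-\kappa}$ for a fixed $\kappa\in(0,1/10)$. Apply Theorem A.1 with error parameter $1/2$ and $\sigma=\varepsilon_{\rm sc}d^{-\kappa/2}$. The resulting instance has score error $O(\sigma\log^2d)\le\varepsilon_{\rm sc}$, so it is admissible. It also has $\sup\|g_t(y)\|=O(1)$.

By (13) and $h\le d^{-1/5}$, the run is $\sigma$-local with probability $1-o(1)$. Its TV error is therefore at least $1/2-o(1)>\varepsilon$, a contradiction. ∎

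### B.6 Other predictors and schedules

A *corrected ODE sampler* starts from $\mathcal N(0,I)$ and alternates predictors with correctors of the form (2). The correctors have arbitrary predetermined lengths $\tau_i\le1/(2\sqrt L)$ and step counts $n_i$. The $i$th predictor may be any procedure with the following property:

> For every $B\ge0$, if $\sup_{t,y}\|y+\widehat s_t(y)\|\le B$, then its queries and its output lie within distance $BT_i$ of its input.

We require only that $\sum_iT_i\le d^{1/4}$. Fixed Runge–Kutta schemes, randomized midpoints and Picard iteration all have this property when applied to the whole drift $y+\widehat s_t(y)$, with $T_i$ proportional to the time covered.

**Theorem B.7.** *Fix $L\ge2$ and $\varepsilon\in(0,1/2)$, and let $\varepsilon_{\rm sc}\le1$. A corrected ODE sampler with TV error at most $\varepsilon$ on every admissible instance has $N\ge\varepsilon_{\rm sc}^4d^{1/2-o(1)}$.*

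*Proof.* Such a sampler must make a query. Suppose $1\le N\le\varepsilon_{\rm sc}^4d^{1/2-\kappa}$ for a fixed $\kappa>0$. Let $S=\sum_i\tau_i^2$. Let $P$ be the product of the correctors' factors $c_{n_i}$, so that $P\le e^{-\Omega(S)}$.

When $g=0$, every predictor is the identity. Give each corrector step the weight $w_j$ equal to its $c_{k-1}-c_k$ times the factors of all later correctors. These weights telescope to $1-P$. Iterating (10) gives
$$V_{\rm out}-1=\sum_jw_j^2\ge\frac{(1-P)^2}{N}.$$
The output is $\mathcal N(0,V_{\rm out}I)$, so accuracy forces $V_{\rm out}-1\lesssim d^{-1/2}$. Hence $S\lesssim\varepsilon_{\rm sc}^2d^{-\kappa/2}$.

Now suppose $\sup\|g_t(y)\|=O(1)$. The $i$th predictor adds $O(T_i)$ to the distance from the run with $g=0$. The $i$th corrector multiplies that distance by at most one and adds $O(\tau_i^2)$. In the run with $g=0$, each point differs from the starting point by an isotropic Gaussian with coordinate variance $O(S)$.

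With probability $1-o(1)$, the run is therefore $\sigma$-local for
$$\sigma=O(\sqrt S+d^{-1/4})=O(\varepsilon_{\rm sc}d^{-\kappa/4}),$$
where the last step uses $\varepsilon_{\rm sc}^4d^{1/2-\kappa}\ge1$. Theorem A.1 now gives a contradiction, as in Section B.5. ∎

## C Matching upper bound

Implied constants in this appendix are absolute unless $L$ and $\varepsilon$ are said to be fixed.

### C.1 Predictor step

The next bound appears in the proof of [GCC24, Lemma A.5], and we include a short derivation. It uses [CCL+23, Corollary 1]: along the probability flow $x_t\sim q_t$, if the scores are $L$-Lipschitz and $t/2\le t'\le t$, then
$$\|s_t(x_t)-s_{t'}(x_{t'})\|_{L^2}\lesssim(t-t')\,\mathsf G(t),\qquad \mathsf G(t)^2=L^2d\max(L,1/t).$$

**Lemma C.1.** *Start from $q_{t_0}$ and take predictor steps of sizes $h_i\le t_i/2$, with $\sum_ih_i\le1/L$. The squared $W_2$ error at the end is $O\bigl(\varepsilon_{\rm sc}^2/L^2+\sum_ih_i^4\mathsf G(t_i)^2\bigr)$.*

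*Proof.* Write $\mathsf G_i=\mathsf G(t_i)$, and apply step $i$ to the true point $x_{t_i}$. Its midpoint has $L^2$ error $O(h_i\varepsilon_{\rm sc}+h_i^2\mathsf G_i)$. Since $\widehat s$ is Lipschitz, replacing the second query by the true score at the true midpoint changes the result by $O(h_i\varepsilon_{\rm sc}+Lh_i^3\mathsf G_i)$.

What remains is a quadrature error of size $O(h_i^2\mathsf G_i)$. Given the true trajectory, these quadrature errors are independent and centered. Every partial sum of local errors therefore has $L^2$ norm at most a constant times
$$\frac{\varepsilon_{\rm sc}}L+\sum_iLh_i^3\mathsf G_i+\Bigl(\sum_ih_i^4\mathsf G_i^2\Bigr)^{1/2}.$$
By Cauchy–Schwarz, the middle term is at most the last. Each step is the identity plus an $O(Lh_i)$-Lipschitz map, so the discrete Grönwall inequality finishes the proof. ∎

### C.2 Corrector step

The first half of the next proof combines a shift of the initial velocity, as used for Hamiltonian Monte Carlo in [BE23], with coupling by change of measure [GW12]. The second half uses cancellation at stationarity, an idea that also drives the Wasserstein bounds in [CCLZ26].

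**Lemma C.2.** *Let $s=\nabla\ln q$ and $\widehat s$ be $L$-Lipschitz, with $\|\widehat s-s\|_{L^2(q)}\le\varepsilon_{\rm sc}$. Let $\mathsf K$ be the Markov kernel of the corrector. For every distribution $q'$,*
$$\mathrm{TV}(q'\mathsf K,q)\lesssim\frac{W_2(q',q)}\tau+\tau\varepsilon_{\rm sc}+\frac{L\sqrt d\,\tau^2}n.$$

*Proof.* **Changing the input.** Let $(x_t,v_t)$ solve (2) from $x$. For a vector $z$, set
$$x_t'=x_t+(1-t/\tau)z,\qquad v_t'=v_t-z/\tau.$$
This process starts at $x+z$ and ends at $x_\tau$. It solves (2) with a shifted initial velocity and an extra adapted drift of norm at most $(L+\gamma/\tau)\|z\|$. By Girsanov's theorem,
$$\mathrm{KL}\bigl(\mathsf K(x,\cdot)\,\|\,\mathsf K(x+z,\cdot)\bigr)\le\frac{\|z\|^2}{2\tau^2}+\frac\tau{4\gamma}\Bigl(L+\frac\gamma\tau\Bigr)^2\|z\|^2\lesssim\frac{\|z\|^2}{\tau^2}.$$
Pinsker's inequality and an optimal coupling give $\mathrm{TV}(q'\mathsf K,q\mathsf K)\lesssim W_2(q',q)/\tau$.

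**Starting at stationarity.** Let $\pi=q\otimes\mathcal N(0,I)$, and take one step (3) from $\pi$. Put $\bar t=\sqrt{2b}\le\eta$. By (4), we may write
$$\xi=\bar t\,z,\qquad \xi'=(a/\bar t)z+\sqrt{1-a^2/\bar t^{\,2}}\;z',$$
with independent standard Gaussians $z,z'$. The step therefore has the law of $\Psi_{\bar t}(x,z)$ followed by a partial velocity refreshment that preserves $\pi$, where
$$\Psi_t(x,z)=\bigl(x+tz+\tfrac12t^2\widehat s(x),\ z+t\widehat s(x)\bigr).$$

By mollification and lower semicontinuity of TV, we may assume $\widehat s$ is smooth. The equation $\Psi_t(x,z)=(y,w)$ reduces to $x=y-tw+\frac12t^2\widehat s(x)$, whose right side is a $\frac18$-contraction in $x$. So $\Psi_t$ is a diffeomorphism, and the solution $x=\mathsf x_t(y,w)$ satisfies
$$\|\nabla_w\mathsf x_t\|_{\rm op}\le2t,\qquad \|\mathsf x_t-y\|\le2t\|w\|+t^2\|\widehat s(y)\|.$$

The flow $\Psi_t$ has velocity field $\mathbf b_t=(w,\widehat s(\mathsf x_t))$. With $E_t=\widehat s(\mathsf x_t)-s(y)$, a direct calculation gives
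$$\operatorname{div}(\pi\mathbf b_t)=\pi\cdot\bigl(\operatorname{div}_wE_t-\langle w,E_t\rangle\bigr).$$
Gaussian integration by parts in $w$ yields
$$\mathbb E_\pi\bigl(\operatorname{div}_wE_t-\langle w,E_t\rangle\bigr)^2\le\mathbb E_\pi\|E_t\|^2+\mathbb E_\pi\|\nabla_wE_t\|_F^2\lesssim\varepsilon_{\rm sc}^2+L^2t^2d.$$

By Liouville's formula, the time derivative of $(\pi\circ\Psi_t)\det\nabla\Psi_t$ has $L^1$ norm $\int|\operatorname{div}(\pi\mathbf b_t)|$. Integrating over $t\le\bar t$ shows that one step moves $\pi$ by $O(\eta\varepsilon_{\rm sc}+L\eta^2\sqrt d)$ in TV. The triangle and data-processing inequalities, applied over $n$ steps, give $\mathrm{TV}(q\mathsf K,q)\lesssim\tau\varepsilon_{\rm sc}+L\sqrt d\,\tau^2/n$. ∎

### C.3 End-to-end analysis

**Theorem C.3.** *On every admissible instance, Algorithm 1 with $T\ge1$ satisfies*
$$\mathrm{TV}(X,q)\lesssim\sqrt d\,e^{-T}+Ld\delta+K\Biggl(\frac{\varepsilon_{\rm sc}}{L\tau}+\frac{L\sqrt{dh^3\log\frac e{Lh}}}\tau+\frac{L\sqrt d\,\tau^2}n\Biggr).$$
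*In particular, for fixed $L,\varepsilon$ and $\varepsilon_{\rm sc}\le c(L,\varepsilon)/\log d$, it reaches TV error $\varepsilon$ with $\widetilde O(d^{3/8}+\varepsilon_{\rm sc}^2\sqrt d)$ queries.*

*Proof.* Convexity of KL divergence and Pinsker's inequality give $\mathrm{TV}(q_T,\mathcal N(0,I))\lesssim\sqrt d\,e^{-T}$. The Fokker–Planck equation reads
$$\partial_tq_t=q_t\bigl(d+\operatorname{div}s_t+\langle s_t,x+s_t\rangle\bigr).$$
Its right side has $L^1$ norm $O(Ld)$, so $\mathrm{TV}(q_\delta,q)\lesssim Ld\delta$.

By data processing, it remains to add the errors of the $K+1$ predictor-corrector rounds, each started from the correct law. In every round, $\sum_ih_i^4\mathsf G(t_i)^2\lesssim L^2dh^3\log\frac e{Lh}$. Lemmas C.1 and C.2 give the stated bound, since $\tau\le1/(L\tau)$.

For the last claim, take $K=\Theta(\log d)$, $\delta=\Theta(d^{-2})$, and
$$\tau=\max\{d^{-1/16},\,C\varepsilon_{\rm sc}\log d\},\qquad h=\widetilde\Theta(d^{-3/8}),\qquad n=\widetilde\Theta(\tau^2\sqrt d).\qquad∎$$

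This also shows that Theorem A.1 is tight up to logarithms. Fix $L$, and let $\varepsilon\ge1/\mathrm{poly}(d)$ and $d^{-1/2}\log^2d\le\sigma\le1$. Take $K=\Theta(\log d)$ and $\tau=\sigma/\log^2d$, with $h$, $\delta$ and $1/n$ polynomially small. By Theorem C.3, Algorithm 1 tolerates score error $\widetilde\Omega(\varepsilon\sigma)$ on all admissible instances. By (13), it is $\sigma$-local with probability $1-e^{-\Omega(d)}$ on unit Gaussians with bounded mean and uniformly bounded score error.

## D Helper lemmas

The first lemma uses alternating binomial weights supported on the squares, in the spirit of the dual polynomial for OR in [Špa08].

**Lemma D.1.** *Let $\beta_j=2(-1)^{j-1}\binom{2J}{J+j}/\binom{2J}J$ for $1\le j\le J$. Then $|\beta_j|\le2$, and for all $s\ge0$,*
$$0\le1-\sum_{j=1}^J\beta_je^{-j^2s}\le J!\,s^J.$$

*Proof.* We have $(2-2\cos x)^J=\sum_{|j|\le J}(-1)^j\binom{2J}{J+j}e^{\mathrm ijx}$. Averaging over $x\sim\mathcal N(0,2s)$ shows that the middle expression equals $\mathbb E(2-2\cos x)^J/\binom{2J}J$. Now use $0\le2-2\cos x\le x^2$ and $\mathbb E\,x^{2J}=s^J(2J)!/J!$. ∎

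The second lemma is Erdős's argument for the Littlewood–Offord problem [Erd45].

**Lemma D.2.** *Suppose all partial derivatives of $F:[0,1]^R\to\mathbb R$ are at least $\theta>0$. For uniform $\boldsymbol\alpha$ and $x\ge0$,*
$$\mathbb P\bigl(|F(\boldsymbol\alpha)|\le x\bigr)\le\frac{4x/\theta+1}{\sqrt R}.$$

*Proof.* Write $\boldsymbol\alpha=\boldsymbol\alpha'+\mathbf b/2$, with $\boldsymbol\alpha'$ uniform on $[0,\frac12]^R$ and $\mathbf b$ independent and uniform on $\{0,1\}^R$. Fix $\boldsymbol\alpha'$. The vectors $\mathbf b$ for which $F$ lies in a given half-open interval of length $\theta/2$ form an antichain. By Sperner's theorem, they have probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}\le R^{-1/2}$. At most $4x/\theta+1$ such intervals cover $[-x,x]$. ∎
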